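\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{proof}
\usepackage{hyperref}

\newcommand{\Mimamsa}{{M\={\i}m\={a}\d{m}s\={a}}}
\newcommand{\bMDL}{\mathsf{bMDL}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Sf}{\mathsf{S4}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\Con}{\mathsf{Con}}
\newcommand{\Wk}{\mathsf{W}}
\newcommand{\Mon}{\mathsf{Mon}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Four}{\mathsf{4}}
\newcommand{\trs}[1]{\llbracket #1 \rrbracket}

\title{{\Mimamsa} deontic logic: a short proof of cut-free completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the cut-free sequent calculus of Ciabattoni, Freschi, Genco and Lellmann is sound and complete for basic {\Mimamsa} deontic logic and for its neighbourhood semantics. A single finite countermodel, made of maximal underivable sequents, yields both completeness theorems, admissibility of the structural rules and the finite model property. The proof uses no proof search procedure and no transformation of derivations.
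\end{abstract}

\section{Introduction}

The {\Mimamsa} school of Indian philosophy developed principles for reasoning about the prescriptions of the Vedas. Ciabattoni, Freschi, Genco and Lellmann~\cite{CFGL} formalised some of them in the logic $\bMDL$, which adds a conditional obligation operator to $\Sf$. Their central result is that three descriptions of this logic agree: a Hilbert system, a cut-free sequent calculus, and a class of (finite) neighbourhood models.

Their argument has two parts. The first obtains cut elimination and admissibility of contraction from general criteria for sequent rules~\cite{Lellmann}. The second defines a proof search procedure with histories and loop checking, shows that it terminates and is correct, and extracts a model from a rejecting run.

In this paper one construction replaces both parts. Its worlds are the maximal underivable sequents over a finite set of formulae. Two observations then do the work. Whenever a rule applies backwards to a world, one of its premisses is contained in an accessible world (Lem.~\ref{lem:worlds}). For the deontic rules, a suitable choice of neighbourhoods forces this to be the \emph{first} premiss (Lem.~\ref{lem:key}). The second observation gives both the consistency conditions on frames and the only difficult case of the Truth Lemma.

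The outcome is Thm.~\ref{thm:main}, which also covers finite sets of global assumptions. Its proof relies on no earlier result about $\bMDL$ or about cut elimination. It also avoids a step of the Truth Lemma in~\cite{CFGL} which fails as written (Rem.~\ref{rem:gap}). In Sec.~\ref{sec:applications} we deduce admissibility of the structural rules, completeness for arbitrary sets of non-empty sequents as assumptions, and consistency of the \'Syena example. We also sharpen the $\mathsf{EXPTIME}$ bound of~\cite{CFGL} to $\mathsf{PSPACE}$-completeness, using two classical results from complexity theory.

\paragraph{Related work.}
The logic, the calculus and the semantics are those of~\cite{CFGL}; our numbering of its results refers to the arXiv version. Later developments of {\Mimamsa} logics include~\cite{Gulisano,LGC,vanBerkel}, and~\cite{Mahler} proves cut elimination for hypersequent calculi for two related logics.

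Our two main tools are known. Proving cut admissibility by building a model from underivable sequents goes back to Sch\"utte~\cite{Schuette}; for modal logics see Lahav and Avron~\cite{LahavAvron} and Takano~\cite{Takano}. Lavendhomme and Lucas~\cite{LL} extract neighbourhood countermodels from sequent calculi. Describing a neighbourhood by a lower and an upper bound is the idea of the bi-neighbourhood semantics of Dalmonte, Olivetti and Negri~\cite{DON}. The closest work is that of Dalmonte, Lellmann, Olivetti and Pimentel~\cite{DLOP}, who turn such bounds into ordinary neighbourhoods by admitting every set between them, as we do. They treat a unary operator without an additional $\Sf$ modality, and they use hypersequents, syntactic cut elimination and a proof search strategy. What we add is a direct combination of the two tools on the ordinary sequents of $\bMDL$, in which these devices are not needed and a single lemma handles all three deontic rules.

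\section{The Logic $\bMDL$}

Formulae are built from propositional variables and $\bot$ using $\neg,\land,\lor,\to$, the unary operator $\Box$ and the binary operator $\Ob(\cdot/\cdot)$. The formula $\Ob(\varphi/\psi)$ says that $\varphi$ is obligatory under the condition $\psi$. We put $\top:=\neg\bot$.

\begin{definition}[\cite{CFGL}]
The logic $\bMDL$ is given by the axiom schemata of $\Sf$, modus ponens, necessitation, and the schemata
\begin{align}
& \Box(\varphi\to\psi)\land\Ob(\varphi/\theta)\to\Ob(\psi/\theta)\label{ax1}\\
& \Box(\psi\to\neg\varphi)\to\neg(\Ob(\varphi/\theta)\land\Ob(\psi/\theta))\label{ax2}\\
& \Box((\psi\to\theta)\land(\theta\to\psi))\land\Ob(\varphi/\psi)\to\Ob(\varphi/\theta)\;.\label{ax3}
\end{align}
We write $\A\vdash_\bMDL\varphi$ if $\varphi$ is derivable from the set $\A$ of assumptions.
\end{definition}

As in~\cite{CFGL}, assumptions are global: necessitation may be applied to every line of a derivation. We write $\Box\A$ for $\{\Box\varphi\mid\varphi\in\A\}$.

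\section{Proof Theory of $\bMDL$}

A \emph{sequent} $s=(\Gamma\seq\Delta)$ is a pair of finite multisets of formulae. Its \emph{interpretation} is $\iota(s):=\bigwedge\Gamma\to\bigvee\Delta$. By $\Gamma^\Box$ we denote the multiset of those members of $\Gamma$ which have the form $\Box\varphi$.

The calculus $\G$, called $\G_\bMDL$ in~\cite{CFGL}, has the initial sequents $\Gamma,\varphi\seq\varphi,\Delta$ and $\Gamma,\bot\seq\Delta$, and the rules of Fig.~\ref{fig:rules}. (Our completeness proof uses $\Gamma,\varphi\seq\varphi,\Delta$ only for variables $\varphi$, so this restriction would not change the derivable sequents.) The propositional rules and $\T$ are \emph{static}, and the other rules are \emph{transitional}. Two properties are visible from the figure:
\begin{itemize}
\item[(a)] Every premiss consists of subformulae of the conclusion, and keeps all boxed formulae of the antecedent of the conclusion in its own antecedent.
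\item[(b)] Every premiss of a static rule contains the whole conclusion.
\end{itemize}

\begin{figure}[t]
\hrule\medskip
\[
\begin{array}{c@{\qquad}c@{\qquad}c}
\text{principal formula} & \text{in the antecedent} & \text{in the succedent}\\[2pt]
\neg\varphi & (\seq\varphi) & (\varphi\seq)\\
\varphi\land\psi & (\varphi,\psi\seq) & (\seq\varphi)\quad(\seq\psi)\\
\varphi\lor\psi & (\varphi\seq)\quad(\psi\seq) & (\seq\varphi,\psi)\\
\varphi\to\psi & (\seq\varphi)\quad(\psi\seq) & (\varphi\seq\psi)
\end{array}
\]
\[
\infer[\T]{\Gamma,\Box\varphi\seq\Delta}{\Gamma,\Box\varphi,\varphi\seq\Delta}
\qquad
\infer[\Four]{\Gamma\seq\Box\varphi,\Delta}{\Gamma^\Box\seq\varphi}
\qquad
\infer[\D_1]{\Gamma,\Ob(\alpha/\beta)\seq\Delta}{\Gamma^\Box,\alpha\seq}
\]
\[
\infer[\Mon]{\Gamma,\Ob(\alpha/\beta)\seq\Ob(\gamma/\delta),\Delta}
{\Gamma^\Box,\alpha\seq\gamma & \Gamma^\Box,\beta\seq\delta & \Gamma^\Box,\delta\seq\beta}
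\]
\[
\infer[\D_2]{\Gamma,\Ob(\alpha/\beta),\Ob(\gamma/\delta)\seq\Delta}
{\Gamma^\Box,\alpha,\gamma\seq{} & \Gamma^\Box,\beta\seq\delta & \Gamma^\Box,\delta\seq\beta}
\]
\hrule
\caption{The rules of $\G$. A propositional rule has one premiss for each bracket in the table, obtained by adding the contents of the bracket to the conclusion.}
\label{fig:rules}
\end{figure}

The structural rules are not part of $\G$. They are weakening $\Wk$, contraction $\Con$ on either side, and $\Cut$, which infers $\Gamma,\Sigma\seq\Delta,\Pi$ from $\Gamma\seq\varphi,\Delta$ and $\Sigma,\varphi\seq\Pi$. We indicate their addition by appending their names to $\G$. For a set $\Ss$ of sequents, $\Ss\vdash_{\G\Cut}s$ means that $s$ has a derivation in $\G\Cut$ whose leaves are initial sequents or members of $\Ss$, and similarly for the other extensions.

\begin{lemma}\label{lem:hilbert}
If $\Ss\vdash_{\G\Cut\Con\Wk}s$, then $\{\iota(t)\mid t\in\Ss\}\vdash_\bMDL\iota(s)$.
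\end{lemma}

\begin{proof}
By induction on the derivation. Initial sequents, static rules and structural rules need only propositional reasoning and the axiom $\Box\varphi\to\varphi$. For the transitional rules put $B:=\bigwedge\Gamma^\Box$. Since $\Sf$ proves $B\to\Box B$, we may pass from $B\to\xi$ to $B\to\Box\xi$. This settles $\Four$.

In $\Mon$ and $\D_2$, the last two premisses and~\eqref{ax3} give $B\land\Ob(\alpha/\beta)\to\Ob(\alpha/\delta)$. The first premiss of $\Mon$ and~\eqref{ax1} give $B\land\Ob(\alpha/\delta)\to\Ob(\gamma/\delta)$. The first premiss of $\D_2$ and~\eqref{ax2} give $B\to\neg(\Ob(\alpha/\delta)\land\Ob(\gamma/\delta))$. In both cases the conclusion follows. Finally, the premiss of $\D_1$ gives $B\to\Box(\alpha\to\neg\alpha)$, so $B\to\neg\Ob(\alpha/\beta)$ by~\eqref{ax2}.\qed
\end{proof}

\section{Semantics of $\bMDL$}

For a relation $R$ we write $R[w]:=\{v\mid wRv\}$.

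\begin{definition}[\cite{CFGL}]\label{def:model}
An \emph{m-model} $(W,R,\eta,\sigma)$ has a non-empty set $W$ of worlds and a relation $R$ on $W$. It assigns to each $w\in W$ a set $\sigma(w)$ of variables and a set $\eta(w)$ of pairs of subsets of $W$, subject to the following conditions:
\begin{enumerate}
\item $R$ is reflexive and transitive;
\item $(X,Y)\in\eta(w)$ implies $X,Y\subseteq R[w]$;
\item $(X,Y)\in\eta(w)$ and $X\subseteq X'\subseteq R[w]$ imply $(X',Y)\in\eta(w)$;
\item $(\emptyset,Y)\notin\eta(w)$;
\item $(X,Y)\in\eta(w)$ implies $(R[w]\setminus X,Y)\notin\eta(w)$.
\end{enumerate}
Truth sets $\trs{\varphi}\subseteq W$ are defined by the boolean clauses and the following ones, where $\trs{\varphi}_w$ abbreviates $\trs{\varphi}\cap R[w]$:
\begin{align*}
w\in\trs{p} &\quad\text{iff}\quad p\in\sigma(w)\;,\\
w\in\trs{\Box\varphi} &\quad\text{iff}\quad R[w]\subseteq\trs{\varphi}\;,\\
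w\in\trs{\Ob(\varphi/\psi)} &\quad\text{iff}\quad (\trs{\varphi}_w,\trs{\psi}_w)\in\eta(w)\;.
\end{align*}
A formula $\varphi$ is \emph{valid} in the model if $\trs{\varphi}=W$.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
If $\A\vdash_\bMDL\varphi$, then $\varphi$ is valid in every m-model in which all members of $\A$ are valid.
\end{lemma}

\begin{proof}
Modus ponens and necessitation preserve validity in a model, and Condition~1 validates the axioms of $\Sf$. The boxed hypotheses of \eqref{ax1}, \eqref{ax2} and \eqref{ax3} say at $w$, respectively, that $\trs{\varphi}_w\subseteq\trs{\psi}_w$, that $\trs{\psi}_w\subseteq R[w]\setminus\trs{\varphi}_w$, and that $\trs{\psi}_w=\trs{\theta}_w$. So \eqref{ax1} follows from Condition~3, \eqref{ax2} follows from Conditions~3 and~5, and \eqref{ax3} is immediate.\qed
\end{proof}

\subsection{The Countermodel}

Fix a finite set $\A$ of formulae and a sequent $s_0=(\Box\A,\Gamma_0\seq\Delta_0)$ which is not derivable in $\G$. Let $F$ be the set of subformulae of $s_0$. Call a sequent \emph{open} if it is not derivable in $\G$, its formulae belong to $F$, and its antecedent contains $\Box\A$. In particular $s_0$ is open.

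The \emph{support} of a sequent is the pair of sets obtained by forgetting multiplicities. We order supports by componentwise inclusion, and write $s\sqsubseteq t$ if the support of $s$ is included in that of $t$. The open sequents have at most $4^{|F|}$ different supports. For each maximal one among these, choose one open sequent with that support, and let $W$ be the set of chosen sequents. Thus every open $s$ satisfies $s\sqsubseteq w$ for some $w\in W$, and for $w,v\in W$ we have $w\sqsubseteq v$ only if $w=v$.

Write $w\in W$ as $\Gamma_w\seq\Delta_w$. Let $\sigma(w)$ be the set of variables which are members of $\Gamma_w$, and put
\[
wRv\quad\text{iff}\quad\text{every member of $\Gamma_w^\Box$ is a member of $\Gamma_v$}\;.
\]

\begin{lemma}\label{lem:worlds}
If $w\in W$ is the conclusion of an application of a rule of $\G$, then $s\sqsubseteq v$ for some premiss $s$ and some $v\in R[w]$. If the rule is static, then $v=w$.
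\end{lemma}

\begin{proof}
Since $w$ is underivable, so is some premiss $s$. By~(a), $s$ is open, so $s\sqsubseteq v$ for some $v\in W$, and $wRv$ again by~(a). For a static rule, (b) gives $w\sqsubseteq s\sqsubseteq v$, so $v=w$.\qed
\end{proof}

It remains to define $\eta$. For a formula $\varphi$ put
\[
\varphi^+:=\{w\in W\mid\varphi\in\Gamma_w\}\;,\qquad
\varphi^-:=\{w\in W\mid\varphi\in\Delta_w\}\;.
\]
We want $\varphi$ to be true on $\varphi^+$ and false on $\varphi^-$, and we admit every candidate for its truth set which respects these bounds. Say that $Y$ \emph{fits $\varphi$ at $w$} if
\[
\varphi^+\cap R[w]\;\subseteq\;Y\;\subseteq\;R[w]\setminus\varphi^-\;.
\]
Let $\eta(w)$ consist of all $(X,Y)$ for which there is a \emph{witness} $\Ob(\alpha/\beta)\in\Gamma_w$ such that
\[
\alpha^+\cap R[w]\subseteq X\subseteq R[w]\qquad\text{and}\qquad Y\text{ fits $\beta$ at $w$}\;.
\]

\begin{lemma}\label{lem:key}
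Let $(X,Y)\in\eta(w)$, let $Y$ fit $\delta$ at $w$, and let $\epsilon\in\{+,-\}$. If $w\in\Ob(\gamma/\delta)^\epsilon$, then $X\cap\gamma^\epsilon\neq\emptyset$.
\end{lemma}

\begin{proof}
Let $\Ob(\alpha/\beta)$ be a witness for $(X,Y)$. Then $w$ is the conclusion of a rule with principal formulae $\Ob(\alpha/\beta)$ and $\Ob(\gamma/\delta)$. For $\epsilon=-$ this rule is $\Mon$. For $\epsilon=+$ it is $\D_2$ if the two formulae differ, and $\D_1$ if they are equal. Lem.~\ref{lem:worlds} gives a premiss $s$ and $v\in R[w]$ with $s\sqsubseteq v$.

Since $Y$ fits both $\beta$ and $\delta$ at $w$, the world $v$ lies neither in $\beta^+\cap\delta^-$ nor in $\delta^+\cap\beta^-$: otherwise it would be both inside and outside $Y$. Hence $s$ is the first premiss. For each of the three rules this gives $v\in\alpha^+\cap\gamma^\epsilon$, and $v\in X$ because $\alpha^+\cap R[w]\subseteq X$.\qed
\end{proof}

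\begin{lemma}\label{lem:model}
$(W,R,\eta,\sigma)$ is a finite m-model.
\end{lemma}

\begin{proof}
The set $W$ is finite and non-empty, and Conditions~1--3 hold by definition. Suppose $(X,Y),(X',Y)\in\eta(w)$, and let $\Ob(\gamma/\delta)$ be a witness for the second pair. By Lem.~\ref{lem:key} we have $\emptyset\neq X\cap\gamma^+\subseteq X\cap X'$. Taking $X'=X$ gives Condition~4, and taking $X'=R[w]\setminus X$ gives Condition~5.\qed
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
Every formula $\varphi$ is true on $\varphi^+$ and false on $\varphi^-$.
\end{lemma}

\begin{proof}
By induction on $\varphi$. For variables and $\bot$ the claim holds because no world is an initial sequent.

Suppose $\varphi$ has a propositional main connective and occurs on one side of $w$. By Lem.~\ref{lem:worlds}, $w$ contains one of the corresponding brackets of Fig.~\ref{fig:rules}. By the induction hypothesis, the formulae on the left of this bracket are true at $w$ and those on the right are false. The truth table of the connective then gives $\varphi$ the required value.

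Suppose $\varphi=\Box\psi$. If $w\in\varphi^+$ and $wRv$, then $v\in\varphi^+$, so $v\in\psi^+$ by Lem.~\ref{lem:worlds} for $\T$. If $w\in\varphi^-$, then Lem.~\ref{lem:worlds} for $\Four$ gives some $v\in R[w]\cap\psi^-$. In both cases the induction hypothesis concludes.

Suppose $\varphi=\Ob(\gamma/\delta)$. By the induction hypothesis, $X:=\trs{\gamma}_w$ fits $\gamma$ and $Y:=\trs{\delta}_w$ fits $\delta$ at $w$. If $w\in\varphi^+$, then $\varphi$ itself is a witness for $(X,Y)\in\eta(w)$. If $w\in\varphi^-$, then $(X,Y)\notin\eta(w)$ by Lem.~\ref{lem:key}, since $X\cap\gamma^-=\emptyset$.\qed
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{thm:main}
For every finite set $\A$ of formulae and every sequent $s=(\Gamma\seq\Delta)$ the following are equivalent:
\begin{enumerate}
\item $\vdash_\G\Box\A,\Gamma\seq\Delta$;
\item $\{\,\seq\varphi\mid\varphi\in\A\}\vdash_{\G\Cut}s$;
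\item $\A\vdash_\bMDL\iota(s)$;
\item $\iota(s)$ is valid in every m-model in which all members of $\A$ are valid;
\item $\iota(s)$ is valid in every finite m-model in which all members of $\A$ are valid.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\to2$: For each $\varphi\in\A$, infer $\seq\Box\varphi$ from $\seq\varphi$ by $\Four$, and cut on $\Box\varphi$.

$2\to3$ is Lem.~\ref{lem:hilbert}, $3\to4$ is Lem.~\ref{lem:sound}, and $4\to5$ is trivial.

$5\to1$: Suppose $s_0=(\Box\A,\Gamma\seq\Delta)$ is underivable, and take the finite m-model of Lem.~\ref{lem:model}. Every $\Gamma_w$ contains $\Box\A$, so all members of $\A$ are valid by Lem.~\ref{lem:truth} and reflexivity. Some world $w$ satisfies $s_0\sqsubseteq w$, and $\iota(s)$ is false at $w$ by Lem.~\ref{lem:truth}.\qed
\end{proof}

For $\A=\emptyset$ this says that cut-free derivability, provability in $\bMDL$, validity in all m-models and validity in all finite m-models coincide. In particular it contains the completeness theorem \cite[Thm.~5]{CFGL} and the finite model property.

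\begin{remark}\label{rem:gap}
The model in~\cite{CFGL} requires the second component of a neighbourhood to be \emph{equal} to $\beta^+\cap R[w]$, where $\beta^+$ is computed from the last sequents of histories. This set may differ from $\trs{\beta}_w$. For the underivable sequent $\Ob(p/\neg q)\seq{}$, the initial history $w$ has neither $q$ nor $\neg q$ in its antecedent. So $w$ belongs to $\trs{\neg q}_w$, but to the second component of no pair in $\eta(w)$. Hence $\Ob(p/\neg q)$ is false at $w$, contrary to the Truth Lemma stated there. Admitting all fitting sets removes the problem.
\end{remark}

\section{Applications}\label{sec:applications}

We now read off the other properties of $\bMDL$ established in~\cite{CFGL}, beginning with cut elimination \cite[Thm.~1 and Lem.~1]{CFGL}.

\begin{corollary}\label{cor:cut}
Every sequent derivable in $\G\Cut\Con\Wk$ is derivable in $\G$. Hence all structural rules are admissible in $\G$, and $\Cut$ is admissible in $\G\Con\Wk$.
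\end{corollary}

\begin{proof}
Apply Lem.~\ref{lem:hilbert} and then $3\to1$ of Thm.~\ref{thm:main} with $\A=\emptyset$.\qed
\end{proof}

Next we allow arbitrary, possibly infinite, sets of assumptions \cite[Thm.~2]{CFGL}.

\begin{corollary}\label{cor:assumptions}
For every set $\Ss$ of non-empty sequents\footnote{This proviso is not stated in~\cite{CFGL}, but it is needed: the empty sequent is not a premiss of any rule of $\G\Cut$. Nothing is lost, since that assumption can be written as $\seq\bot$. If $\Wk$ is added to the calculus, the proof below needs no proviso.} and every sequent $s$,
\[
\Ss\vdash_{\G\Cut}s\qquad\text{iff}\qquad\{\iota(t)\mid t\in\Ss\}\vdash_\bMDL\iota(s)\;.
\]
\end{corollary}

\begin{proof}
From left to right use Lem.~\ref{lem:hilbert}. Conversely, a Hilbert derivation uses finitely many assumptions. So by $3\to2$ of Thm.~\ref{thm:main} it suffices to derive $\seq\iota(t)$ from $t$ in $\G\Cut$, for each $t\in\Ss$. Applying one-premiss propositional rules backwards to $\seq\iota(t)$ leads to a weakening of $t$. Every weakening of $t$ is obtained by cutting $t$, on any one of its formulae $\varphi$, against a suitable initial sequent $\Sigma,\varphi\seq\varphi,\Pi$.\qed
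\end{proof}

The deduction theorem \cite[Thm.~3]{CFGL} is the equivalence of items~1 and~2 of Thm.~\ref{thm:main}; for infinite $\A$, item~1 is to be read as holding for some finite subset. Replacing the assumptions $\seq\varphi$ by $\seq\Box\varphi$ makes no difference, by Cor.~\ref{cor:assumptions} and the interderivability of $\A$ and $\Box\A$ in $\bMDL$.

For the complexity bound we use that alternating polynomial time equals $\mathsf{PSPACE}$~\cite{CKS} and that provability in $\Sf$ is $\mathsf{PSPACE}$-hard~\cite{Ladner}. The counting argument is the familiar one for $\Sf$.

\begin{corollary}
Deciding $\A\vdash_\bMDL\varphi$ for finite $\A$ is $\mathsf{PSPACE}$-complete, and it is $\mathsf{PSPACE}$-hard already for $\A=\emptyset$.
\end{corollary}

\begin{proof}
By Thm.~\ref{thm:main} we must decide whether $s=(\Box\A\seq\varphi)$ is derivable in $\G$. Let $s$ have $n$ subformulae. Replacing all sequents by their supports in the initial sequents and rule applications of $\G$ gives a calculus on supports. If $s$ is derivable, then so is its support. The converse follows from the proof of Lem.~\ref{lem:hilbert} and Thm.~\ref{thm:main}, since multiplicities do not affect interpretations up to propositional equivalence.

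In a smallest derivation of the support of $s$, no support repeats on a branch. Going up a branch, the set of boxed formulae in the antecedent never shrinks, so it takes at most $n+1$ values. A premiss of a transitional rule consists of such a set and at most two further formulae, so the branch has $O(n^3)$ transitional steps. Each static step enlarges the support, so at most $2n$ of them occur consecutively. Thus branches have length $O(n^4)$. An alternating machine which guesses rule applications and branches universally over premisses, up to this depth, decides the problem in polynomial time.

For hardness, every Kripke model for $\Sf$ becomes an m-model on putting $\eta(w)=\emptyset$ for all $w$. So by Lem.~\ref{lem:sound}, $\bMDL$ and $\Sf$ prove the same $\Ob$-free formulae.\qed
\end{proof}

\begin{example}[The \'Syena sacrifice]
The Vedas forbid harming living beings, and yet prescribe the \'Syena to those who desire to harm an enemy. In~\cite{CFGL} this situation is formalised by the set $\A$ with the members
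\[
\mathtt{hrm\_en}\to\mathtt{hrm},\quad
\mathtt{sy}\to\mathtt{hrm\_en},\quad
\Ob(\neg\mathtt{hrm}/\top),\quad
\Ob(\mathtt{sy}/\mathtt{des\_hrm\_en})\;,
\]
and its consistency is shown both by proof search and by a model with eight worlds. For consistency alone, two worlds suffice. Let $W=\{a,b\}$ with $R$ universal, let all variables be false at $a$ and true at $b$, and put
\[
\eta(a)=\eta(b)=\{(X,W)\mid a\in X\subseteq W\}\cup\{(X,\{b\})\mid b\in X\subseteq W\}\;.
\]
Conditions~1--3 are clear. Conditions~4 and~5 hold because pairs with the same second component have a common point in their first components. The two implications are valid, and the two obligations are valid because $(\{a\},W)$ and $(\{b\},\{b\})$ are neighbourhoods of both worlds. Hence $\A\nvdash_\bMDL\bot$ by Lem.~\ref{lem:sound}. In particular $\bMDL$ is consistent.
\end{example}

\section{Conclusions and Future Work}

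Cut admissibility, the two completeness theorems and the finite model property of $\bMDL$ all follow from one model of maximal underivable sequents. In the construction of this model the deontic rules enter only through Lem.~\ref{lem:key}. As with other semantic proofs of cut admissibility, we obtain no step-by-step reduction of cuts: a cut-free derivation is shown to exist and can then be found by search. A natural next step is to look for analogues of Lem.~\ref{lem:key} for the richer {\Mimamsa} logics of~\cite{LGC,vanBerkel}.

\end{document}
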